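# Continual MAML with Constant Batches: Optimal Regret for Every Task Sequence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Memory-based methods optimize the objective of model-agnostic meta-learning (MAML) from one task and a few data points per round. Continual learning is one of their motivations, yet their guarantees require tasks to be sampled at random from a fixed pool. We remove this requirement and determine the minimax regret. Suppose that $n$ distinct tasks appear in $T$ rounds, in any order. Under the usual smoothness and noise assumptions, we obtain linearized regret $\widetilde O(\sqrt T+n)$, and hence the same ordinary regret when the meta-losses are convex. The algorithm reads four data points per round, stores no data, and keeps $O(\log^2T)$ vectors per task. A matching lower bound holds for every task sequence, even if the learner knows the sequence and may replay all past data. Thus, up to logarithms, each task costs a constant, the order of arrival is irrelevant, and remembering models is as good as remembering data. We also obtain the optimal constant-batch sample complexity of convex MAML and a guarantee for personalized federated learning under arbitrary participation.

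## 1 Introduction

MAML (Finn et al., 2017) seeks an initialization from which one gradient step gives a good model for each task. If task $i$ has risk $\mathcal L_i(w)=\mathbb E_{z\sim\mathbf D_i}[\ell_i(w;z)]$, its meta-loss is

$$F_i(w)=\mathcal L_i(v_i(w)),\qquad v_i(w)=w-\alpha\nabla\mathcal L_i(w).$$

The gradient of $F_i$ depends nonlinearly on the unknown vector $v_i(w)$. An estimate from $K$ data points is therefore biased, and the analyses of episodic MAML need $K$ to grow with the accuracy (Fallah et al., 2020; Hu et al., 2020).

Wang, Yuan, Ying and Yang (2023) showed that memory can replace large batches. Their algorithm MOML keeps a moving average of $v_i$ for each of $n$ tasks and finds an $\epsilon$-stationary point in $O(n\epsilon^{-5})$ constant-batch iterations. They motivate it by continual learning and cross-device federated learning. Their analysis, however, assumes that every task has a fixed positive chance of being drawn at each iteration. In a real stream, a task may come in bursts, or disappear and return after the meta-model has moved far away. This leads to the following question.

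> *When tasks arrive in an arbitrary order and each round allows only a constant batch, what is the smallest regret that a MAML learner can guarantee?*

With exact meta-gradients, online gradient descent has regret $O(\sqrt T)$. A memory refreshed once in $n$ rounds resembles feedback delayed by $n$ rounds, for which the optimal regret is of order $\sqrt{nT}$ (Weinberger and Ordentlich, 2002). We show that the true price of the $n$ tasks is only additive.

### 1.1 Contributions

- We propose DIME, a MAML algorithm with *disposable memory*. Its linearized regret is $\widetilde O(\sqrt T+n)$ under arbitrary, even adaptive, arrivals. The main new ingredient is an online update whose regret bound contains a negative multiple of the squared 2-variation of its own iterates. This term pays for the staleness of all memories at once.
- We prove a matching lower bound for every sequence. More generally, if the Hessians are $\nu$-Hölder and task $i$ appears $T_i$ times, the minimax regret is
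$$\widetilde\Theta\Big(\sqrt T+\sum_{i:\,T_i>0}T_i^{(1-\nu)/2}\Big),\qquad 0\le\nu\le1 .$$
- For uniformly sampled tasks and a convex objective, we obtain the optimal constant-batch sample complexity $\widetilde\Theta(\epsilon^{-2}+n\epsilon^{-1})$; see Table 1. We also bound the loss of the personalized models that clients deploy, and the cost of evicting tasks from memory.

**Table 1.** Samples needed for an $\epsilon$-optimal point of a convex meta-objective with $n$ tasks. Under arbitrary order, $\epsilon$ is the average regret.

| Algorithm | Task order | Data points per round | Sample complexity |
|---|---|---|---|
| BSGD (Hu et al., 2020) | i.i.d. | $O(\epsilon^{-1})$ | $O(\epsilon^{-3})$ |
| Multilevel Monte Carlo (Hu et al., 2021) | i.i.d. | up to $O(\epsilon^{-1})$ | $\widetilde O(\epsilon^{-2})$ |
| SOX (Wang and Yang, 2022) | uniform | $O(1)$ | $O(n\epsilon^{-3})$ |
| MSVR-v2† (Jiang et al., 2022) | uniform | $O(1)$ | $O(n\epsilon^{-2})$ |
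| **DIME (this work)** | **arbitrary** | $O(1)$ | $\widetilde O(\epsilon^{-2}+n\epsilon^{-1})$ |
| **Lower bound (this work)** | any fixed order, or uniform | $O(1)$ | $\Omega(\epsilon^{-2}+n\epsilon^{-1})$ |

†Also requires the stochastic Hessians to be Lipschitz in mean square.

## 2 Related Works

**Online meta-learning.** Finn et al. (2019) introduced the regret studied here. They give conditions under which $F_i$ is strongly convex and prove logarithmic regret, given access to all past meta-losses. Khodak et al. (2019) bound a different quantity, the task-averaged regret of a within-task learner. Neither work addresses the bias of constant batches.

**Compositional optimization.** MOML is an early instance of finite-sum coupled compositional optimization, developed further by Wang and Yang (2022) and Jiang et al. (2022). These works sample tasks at random. Primal–dual methods give sharper rates when the composition is convex layer by layer (Wang and Yang, 2023), which MAML is not in general. Other methods reduce the bias by multilevel Monte Carlo (Giles, 2008; Blanchet and Glynn, 2015; Hu et al., 2021) or by extrapolation (He and Kasiviswanathan, 2023). Their largest batches grow with the accuracy. Our estimator combines the random level of multilevel Monte Carlo with the nested reference points of Zhou et al. (2018).

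**Regret and variation.** Our update builds on online gradient descent (Zinkevich, 2003). It handles constraints by the reduction of Cutkosky and Orabona (2018), in the form given by Cutkosky (2020). The variation estimate is a Rademacher–Menshov argument. The principle that large variation can be turned into profit appears in Vovk (2011). Rakhlin and Sridharan (2017) develop the general link between regret bounds and martingale inequalities.

**Lower bounds.** Hu et al. (2020) prove lower bounds for an abstract oracle with a prescribed bias. In ours, the bias arises from actual MAML data. We use secret sharing (Shamir, 1979) and the familiar device of hiding a direction from local queries; see, for example, Arjevani et al. (2023).

## 3 Preliminaries

### 3.1 Notation

Let $\mathcal W\subset\mathbb R^d$ be closed and convex, contain $0$, and have diameter at most $D$. In each round $t=0,\dots,T-1$, where $T\ge2$:

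1. The learner announces $w_t\in\mathcal W$.
2. A task $i_t$ from a countable family arrives, and its index is revealed. It may depend on $w_0,\dots,w_t$ and on independent randomness.
3. The learner receives independent batches $\mathcal S_1,\dots,\mathcal S_4$, each containing $K$ fresh points from $\mathbf D_{i_t}$. The value $K=1$ is allowed.

The regret and the linearized regret are

$$\mathrm{Reg}=\max_{w\in\mathcal W}\sum_t\big(F_{i_t}(w_t)-F_{i_t}(w)\big),\qquad \mathrm{Lin}=\max_{w\in\mathcal W}\sum_t\langle\nabla F_{i_t}(w_t),w_t-w\rangle .$$

If every $F_i$ is convex on $\mathcal W$, then $\mathrm{Reg}\le\mathrm{Lin}$. In general, $\mathrm{Lin}$ is the largest first-order gain from pulling all iterates toward one point.

We write $\widehat\nabla_{\mathcal S}\mathcal L_i$ and $\widehat\nabla^2_{\mathcal S}\mathcal L_i$ for batch averages, and $\widehat v_{\mathcal S}(w)=w-\alpha\widehat\nabla_{\mathcal S}\mathcal L_i(w)$. Norms are Euclidean for vectors and operator norms otherwise. The notation $\widetilde O$ hides logarithms and the problem constants, but no dependence on $d$.

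### 3.2 Assumptions

**Assumption 1.** For some $\nu\in[0,1]$ and all $i,w,w'$, we have $\|\nabla^2\mathcal L_i(w)\|\le L$ and $\|\nabla^2\mathcal L_i(w)-\nabla^2\mathcal L_i(w')\|\le\rho\|w-w'\|^\nu$. Also $0<\alpha\le1/L$.

**Assumption 2.** Each $\ell_i(\cdot;z)$ is twice continuously differentiable. At every point, its gradient and Hessian are unbiased for those of $\mathcal L_i$, with mean squared errors at most $\sigma_G^2$ and $\sigma_H^2$.

**Assumption 3.** $\|\nabla\mathcal L_i(w)\|\le G$ for all $i$ and all $w\in\mathcal W$.

The standard case, used by Wang et al. (2023), is $\nu=1$. For $\nu=0$ the Hölder condition holds automatically with $\rho=2L$. Let $T_i$ count the visits of task $i$, and define

$$N=\sum_{i:\,T_i>0}T_i^{(1-\nu)/2},\qquad J=\lceil\log_2T\rceil,\qquad \sigma^2=\frac{\alpha^2(\sigma_G^2+\sigma_H^2D^2)}K,$$

$$\kappa=4+\frac{\alpha^2\sigma_H^2}K,\qquad \Gamma=\kappa\sqrt{G^2+\sigma_G^2/K}.$$

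The number $n$ of distinct tasks satisfies $n\le N$, with equality when $\nu=1$.

### 3.3 Main Challenges

The first challenge is *dependence*. An unbiased estimate of $v_i(w_t)$ with variance $s$ produces a meta-gradient bias of only $O(s)$ when $\nu=1$. A moving average has already influenced $w_t$, so it is not conditionally unbiased, and the usual argument gives only $O(\sqrt s)$. We therefore prepare estimates in advance and discard each one as soon as it affects the meta-model.

The second challenge is *staleness*. A learner could avoid it by hoarding raw data and occasionally processing a large batch, but that is the cost memory-based methods are meant to remove. Estimates prepared with constant batches refer to old meta-models. We bound their total error through

$$V=\max_{t_0<t_1<\dots<t_r}\ \sum_{l=1}^r\|w_{t_l}-w_{t_{l-1}}\|^2,$$

where the maximum is over all increasing sequences of rounds. For $\nu=1$ the total bias will be $\widetilde O(n(1+V))$.

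This estimate alone is not enough. Gradient descent with step size $\eta$ can be driven across $\mathcal W$ about $\eta T$ times. The resulting bound, $1/\eta+n\eta T$, is never below $\sqrt{nT}$. However, a long move requires a sustained trend in the gradients, and a learner with momentum profits from such trends. We use momentum on every time scale so that this profit exceeds the cost of the move.

## 4 Disposable Memory (DIME) in Single-Node Learning

### 4.1 Algorithm Outline

Set $m_j=4J^22^j$ and $p_j=2^{-j}/(16J)$ for $j\ge1$.

**The memory.** Fix a task and suppress its index. Number its visits $k=0,1,\dots$. Let $x_k$ be the meta-model at visit $k$, and put $x_k=x_0$ for $k<0$. The *anchors* at visit $k$ are

$$a_0=x_k,\qquad a_j=x_{(\lfloor k/m_j\rfloor-1)m_j}\quad(j\ge1).$$

A *period of level $j$* is a set of visits with the same value of $\lfloor k/m_j\rfloor$. Both $a_j$ and $a_{j+1}$ are constant on such a period. Both are already known at the first visit of the preceding period.

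An *item of level $j$* is a pair

$$(A_j,A_j')=\big(\widehat v_{\mathcal S}(a_j),\ \widehat v_{\mathcal S}(a_{j+1})\big),$$

where $\mathcal S$ consists of $2^j$ batches used for nothing else. The item of level $0$ is computed at the current visit from $\mathcal S_1$.

Higher levels are prepared gradually. Visit $k$ assigns $\mathcal S_4$ to level $j=1+(k\bmod J)$. The batch is evaluated at the anchors $a_j,a_{j+1}$ of the next level-$j$ period, added to running averages, and discarded. Each period supplies $m_j/J$ batches, so it prepares exactly $4J$ items for the next period.

One of these items is *reserved* for Section 5. The others form the *stock* of level $j$. The stock is empty in the first period, and leftover items are dropped when their period ends.

**The meta-gradient.** Let $q_t$ be the largest $j\le J$ such that the stocks of levels $1,\dots,j$ are all nonempty, or $0$ if there is no such $j$. Using the first item in each stock, define

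$$U_0=A_0,\qquad U_j=U_{j-1}+A_j-A_{j-1}'\quad(1\le j\le q_t). \tag{1}$$

Independently draw $R\in\{0,\dots,J\}$ with $\Pr(R=j)=p_j$ for $j\ge1$. Set

$$g_t=\big(I-\alpha\widehat\nabla^2_{\mathcal S_2}\mathcal L(w_t)\big)\Big[\widehat\nabla_{\mathcal S_3}\mathcal L(U_0)+\frac{\widehat\nabla_{\mathcal S_3}\mathcal L(U_R)-\widehat\nabla_{\mathcal S_3}\mathcal L(U_{R-1})}{p_R}\Big], \tag{2}$$

where the fraction is included only if $1\le R\le q_t$. In that case, the items used at levels $1,\dots,R$ are *spent* and removed.

**The meta-model.** We keep $J$ sums of modified gradients $h_s$. The $l$-th sum is reset every $2^l$ rounds:

$$M_t^l=\sum_{s=2^l\lfloor t/2^l\rfloor}^{t-1}h_s,\qquad \widetilde w_t=-\eta\sum_{l=1}^JM_t^l,\qquad w_t=\Pi_{\mathcal W}(\widetilde w_t). \tag{3}$$

Let $e_t$ be the unit vector along $\widetilde w_t-w_t$, or zero if these points coincide. The modified gradient is

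$$h_t=g_t+\max\{0,-\langle g_t,e_t\rangle\}\,e_t. \tag{4}$$

> **Algorithm 1 (DIME).** For $t=0,\dots,T-1$:
> 1. Announce $w_t$ from (3), and receive task $i_t$ with its four batches.
> 2. Update the task's anchors. For every level that begins a new period, install the prepared items.
> 3. Compute $g_t$ by (2) and remove the spent items.
> 4. Use $\mathcal S_4$ to prepare future items.
> 5. Compute $h_t$ by (4).

Every round takes at most $7K$ sample gradients, $K$ Hessian-vector products and $O(J)$ further vector operations. Each task occupies $O(J^2)$ vectors.

### 4.2 Regret Analysis

The first lemma is deterministic. Its last term is the profit from momentum.

**Lemma 1.** *For arbitrary vectors $g_t$, the update (3)–(4) satisfies, for every $w\in\mathcal W$,*

$$\sum_t\langle g_t,w_t-w\rangle\le\frac{D^2}\eta+\eta J\sum_t\|g_t\|^2-\frac{V}{8\eta J^3}.$$

Next we examine one round. Let $\mathbb E_t$ denote expectation given everything that has influenced $w_0,i_0,\dots,w_t,i_t$; Appendix B makes this precise. Put $b_t=\mathbb E_tg_t-\nabla F_{i_t}(w_t)$. With the anchors of round $t$, define

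$$s_t(j)=\frac{\alpha^2}K\Big(2^{-j}\sigma_G^2+\sigma_H^2\sum_{l=0}^{j-1}2^{-l}\|a_l-a_{l+1}\|^2\Big).$$

**Lemma 2.** *For $j\le q_t$, we have $\mathbb E_tU_j=v_{i_t}(w_t)$ and $\mathbb E_t\|U_j-v_{i_t}(w_t)\|^2\le s_t(j)$. Moreover,*

$$\|b_t\|\le2\rho\,s_t(q_t)^{(1+\nu)/2},\qquad \mathbb E_t\|g_t\|^2\le100J^2\Gamma^2.$$

If round $t$ is visit $k$ of its task, let $\bar q_t$ be the largest $j\ge1$ with $m_j\le k$, or $0$ if none exists. Then $q_t\le\bar q_t$, with equality unless a stock has run out. The next bound does not depend on when a task is visited.

**Lemma 3.** *For every task $i$ and every realization,*

$$\sum_{t:\,i_t=i}s_t(\bar q_t)\le16J^3\sigma^2(1+V/D^2). \tag{5}$$

*If $N\le\bar N$ almost surely, then*

$$\mathbb E\sum_t\|b_t\|\le34J^3\rho\sigma^{1+\nu}\bar N\,(1+\mathbb EV/D^2). \tag{6}$$

For a suitable step size, the negative term of Lemma 1 absorbs the term in $V$ from (6).

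**Theorem 1.** *Suppose that Assumptions 1–3 hold and $N\le\bar N$ almost surely. Choose*

$$\lambda\ge34J^3\rho\sigma^{1+\nu}\bar N,\qquad \eta=\frac{D}{10J^{3/2}\Gamma\sqrt T+16J^3\lambda}.$$

*Then DIME satisfies*

$$\mathbb E[\mathrm{Lin}]+\frac\lambda D\,\mathbb E[V]\le30J^{3/2}D\Gamma\sqrt T+17J^3D\lambda .$$

*The same bound holds if the run ends after a fixed number $T'\le T$ of rounds. With the smallest permitted $\lambda$, we get $\mathbb E[\mathrm{Lin}]=\widetilde O(\sqrt T+\bar N)$.*

The learner need not know how many tasks will appear.

**Corollary 1.** *DIME with restarts needs no information about $N$ and has $\mathbb E[\mathrm{Lin}]=\widetilde O(\sqrt T+N)$ on every fixed task sequence.*

**Remark.** The proofs apply, with different constants, to general compositions $F_i=f_i\circ v_i$. They use bounded $\nabla f_i$ and $\nabla v_i$, a $\nu$-Hölder Hessian of $f_i$, and unbiased estimates of $v_i,\nabla v_i,\nabla f_i$ with bounded variance. The estimates of $v_i$ and $\nabla f_i$ must also be Lipschitz in mean square.

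### 4.3 Optimality for Every Task Sequence

We now allow a much stronger learner. A *$Q$-query learner* knows the whole task sequence and keeps every data point it receives. It may evaluate the loss, gradient and Hessian of any stored data point anywhere in $\mathbb R^d$, up to $Q$ times in total. These evaluations are its only access to the loss functions.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Fix $\nu\in[0,1]$, positive integers $K,Q$, and any task sequence of length $T$. There are $d$ and $\mathcal W$ such that every $Q$-query learner has*

$$\mathbb E[\mathrm{Reg}]=\mathbb E[\mathrm{Lin}]\ge c\Big(\sqrt{T/K}+K^{-(1+\nu)/2}N\Big)$$

*on some instance whose meta-losses are affine on $\mathcal W$. The instance satisfies Assumptions 1–3 with $\alpha=L=\rho=\sigma_G=1$, $\sigma_H=0$ and $G=D=2$.*

Since $Q$ is arbitrary, replay cannot improve the dimension-free rate by more than logarithmic factors. For constant $K$, Corollary 1 and Theorem 2 identify the minimax regret of each sequence as $\widetilde\Theta(\sqrt T+N)$. They also show what the Lipschitz Hessian buys: task $i$ costs a constant when $\nu=1$, and $\sqrt{T_i}$ when $\nu=0$.

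**Corollary 2 (Sampled Tasks).** *Let $\nu=1$ and let $K$ be constant. Suppose that tasks are i.i.d. from an unknown distribution and that $F=\mathbb E_iF_i$ is convex on $\mathcal W$. The individual $F_i$ need not be convex. The average iterate $\bar w$ of DIME with restarts satisfies*

$$\mathbb EF(\bar w)-\min_{\mathcal W}F=\widetilde O\big(T^{-1/2}+\mathbb E[n]/T\big).$$

*For a uniform pool of $n_0$ tasks, $\widetilde O(\epsilon^{-2}+n_0/\epsilon)$ rounds therefore give accuracy $\epsilon$. Conversely, there is $c'>0$, depending only on $K$, such that if $\epsilon\le c'/\log(4n_0)$, every $Q$-query learner needs $\Omega(\epsilon^{-2}+n_0/\epsilon)$ rounds in sufficiently high dimension.*

## 5 DIME for Personalized Federated Learning

### 5.1 Algorithm Outline

Identify tasks with clients. Each client holds its own memory, and the server holds the $J$ sums in (3). An arriving client downloads $w_t$ and uploads $g_t$. No participation probabilities are needed.

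A client cannot deploy $v_{i_t}(w_t)$, because this point involves an exact gradient. It deploys a *personalized model* $u_t$ instead. This model is the vector $U_{\bar q_t}$ computed by (1) from the current level-$0$ item and the reserved items of levels $1,\dots,\bar q_t$. As in Section 3.1, participation may depend on the meta-models, but not on the deployed models.

### 5.2 Regret Results

The deployed models compete with the best initialization followed by exact adaptation.

**Theorem 3.** *In the setting of Theorem 1, let every $F_i$ be convex on $\mathcal W$, and take $\lambda=J^3\bar N(34\rho\sigma^{1+\nu}+8L\sigma^2/D)$. Then*

$$\mathbb E\Big[\sum_t\mathcal L_{i_t}(u_t)-\min_{w\in\mathcal W}\sum_tF_{i_t}(w)\Big]\le30J^{3/2}D\Gamma\sqrt T+18J^3D\lambda=\widetilde O(\sqrt T+\bar N).$$

Wang et al. (2023) point out that keeping a model for every task can be too expensive. Our analysis puts a price on forgetting.

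**Corollary 3 (Limited Memory).** *Let $\nu=1$ and fix the task sequence. Suppose that memories are erased by any rule that depends only on this sequence. Let $\mathrm{Miss}$ count the rounds in which the arriving task has no memory under that rule. Then DIME with restarts has $\mathbb E[\mathrm{Lin}]=\widetilde O(\sqrt T+\mathrm{Miss})$.*

For example, suppose that each task stays for at least $H$ consecutive rounds. A single memory slot then gives $\widetilde O(\sqrt T+T/H)$, however large the task population is.

## 6 Conclusions and Discussion

Constant-batch MAML does not need randomly sampled tasks. Up to logarithms, its minimax regret depends on the task sequence only through the visit counts. Under the standard assumptions it is $\sqrt T+n$, and a small memory of models attains it.

The results have three limitations.

- For general nonconvex meta-losses we control the linearized regret. This is a different criterion from the gradient norm studied by Wang et al. (2023).
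- The lower bound uses high dimension. Its set $\mathcal W$ is a ball in a coordinate subspace, so some parameters start at zero and move only during adaptation. Particular decision sets may allow smaller regret.
- We have not optimized the logarithmic factors or tested DIME experimentally.

## Appendix A. Preliminary Lemmas

The variance of a random vector $X$ means $\mathbb E\|X-\mathbb EX\|^2$.

**Lemma 4.** *Fix a task, vectors $a,a',y$, and an i.i.d. sample $\mathcal S$.*

*(a) The estimate $\widehat v_{\mathcal S}(a)$ has mean $v(a)$ and variance at most $\alpha^2\sigma_G^2/|\mathcal S|$.*

*(b) The difference $\widehat\nabla_{\mathcal S}\mathcal L(a)-\widehat\nabla_{\mathcal S}\mathcal L(a')$ has variance at most $\sigma_H^2\|a-a'\|^2/|\mathcal S|$. Its second moment is at most $(L^2+\sigma_H^2/|\mathcal S|)\|a-a'\|^2$.*

*(c) If $|\mathcal S|=K$, then $\mathbb E\|(I-\alpha\widehat\nabla^2_{\mathcal S}\mathcal L(a))y\|^2\le\kappa\|y\|^2$.*

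*(d) If $\mathbb EU=a$, then $\|\mathbb E\nabla\mathcal L(U)-\nabla\mathcal L(a)\|\le\rho(\mathbb E\|U-a\|^2)^{(1+\nu)/2}$.*

*Proof.* Averaging i.i.d. vectors divides their variance by $|\mathcal S|$. This gives (a). It also gives (c), because $\|I-\alpha\nabla^2\mathcal L\|\le2$.

For one data point, the centered difference in (b) equals

$$\int_0^1(\nabla^2\ell-\nabla^2\mathcal L)(a'+\theta(a-a'))\,(a-a')\,d\theta .$$

Jensen's inequality bounds its second moment by $\sigma_H^2\|a-a'\|^2$. The mean of the difference has norm at most $L\|a-a'\|$. This proves (b).

For (d), Assumption 1 gives

$$\|\nabla\mathcal L(U)-\nabla\mathcal L(a)-\nabla^2\mathcal L(a)(U-a)\|\le\rho\|U-a\|^{1+\nu}.$$

The linear term has mean zero, and Jensen's inequality finishes the proof. ∎

We also use the following Chernoff bound. If $X$ is binomial, $x>0$ and $x\ge6\,\mathbb EX$, then

$$\Pr(X\ge x)\le(e\,\mathbb EX/x)^x\le2^{-x}. \tag{7}$$

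## Appendix B. Regret Analysis of DIME

**Proof of Lemma 1.** Write $h_t=g_t+c_te_t$ with $c_t\ge0$. By (4), we have $\|h_t\|\le\|g_t\|$ and $\langle h_t,e_t\rangle\ge0$. The projection property gives $\langle e_t,w_t-w\rangle\ge0$. Hence

$$\langle h_t,\widetilde w_t-w\rangle=\langle h_t,\widetilde w_t-w_t\rangle+c_t\langle e_t,w_t-w\rangle+\langle g_t,w_t-w\rangle\ge\langle g_t,w_t-w\rangle .$$

Pad $(h_t)$ with zeros to length $2^J$. For $0\le l\le J$, divide the rounds into consecutive blocks of length $2^l$, and put

$$E_l=\sum_{\text{blocks }I\text{ of length }2^l}\Big\|\sum_{t\in I}h_t\Big\|^2 .$$

Expanding the squares gives $\sum_t\langle h_t,M_t^l\rangle=(E_l-E_0)/2$, where $M_t^0=0$. Since $\|w\|\le D$, we also have

$$-\Big\langle\sum_th_t,w\Big\rangle\le D\sqrt{E_J}\le\frac{D^2}\eta+\frac{\eta E_J}4 .$$

Combining these facts and using $(J+1)/2\le J$,

$$\sum_t\langle g_t,w_t-w\rangle\le\frac{D^2}\eta+\eta JE_0-\frac\eta2\sum_{l=0}^{J-1}E_l. \tag{8}$$

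It remains to bound $V$. For any sequence $Y$, define $V(Y)$ as in Section 3.3. Its square root is a seminorm, being a maximum of seminorms. Put $Y_t^l=M_t^{l+1}-M_t^l$, so that

$$\widetilde w_t=-\eta\sum_{l=0}^{J-1}(J-l)Y_t^l .$$

On the first half of a block of length $2^{l+1}$, the sequence $Y^l$ is zero. On the second half, it equals the sum of $h_t$ over the first half. Thus $Y^l$ is constant on blocks of length $2^l$, and the squared norms of its block values sum to at most $E_l$.

An increasing sequence of rounds enters each block at most once and leaves it at most once. The inequality $\|y-y'\|^2\le2\|y\|^2+2\|y'\|^2$ therefore gives $V(Y^l)\le4E_l$. Projection is nonexpansive, so by Cauchy–Schwarz,

$$V\le V(\widetilde w)\le4\eta^2\Big(\sum_{l<J}(J-l)\sqrt{E_l}\Big)^2\le4\eta^2J^3\sum_{l<J}E_l .$$

Substitute this into (8) and use $E_0\le\sum_t\|g_t\|^2$. ∎

**The filtration.** For every task $i$ and visit number $k$, draw the four batches and the level $R$ in advance, all independently. Each stored item uses the batches $\mathcal S_4$ of a deterministic set of visit numbers, and these sets are disjoint.

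Let $\mathcal F_t$ be generated by:

- the independent randomness of the arrivals;
- the values of $\mathcal S_1,\mathcal S_2,\mathcal S_3,R$ in rounds before $t$;
- the data of all items spent before round $t$.

By induction, $w_0,i_0,\dots,w_t,i_t$ are $\mathcal F_t$-measurable. So are the current anchors, $q_t$, and the position of the first item in each stock.

The same trajectory can be generated by reading an item's data only when the item is spent. Which variable is read next always depends only on variables already read. Consequently, given $\mathcal F_t$, the data of unspent items, the current batches, and the current and future levels $R$ are independent and retain their original laws. This includes the reserved items. We set $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$.

**Proof of Lemma 2.** Rearranging (1) gives

$$U_j-v(a_0)=\sum_{l<j}\big[A_l-A_l'-v(a_l)+v(a_{l+1})\big]+\big[A_j-v(a_j)\big].$$

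The brackets use different items, so they are conditionally independent and centered. An item of level $l$ uses $2^lK$ data points. Lemma 4(a) and (b) now give the claims about $U_j$.

Averaging (2) over $\mathcal S_2$, $\mathcal S_3$ and $R$ makes the corrections telescope:

$$\mathbb E_tg_t=(I-\alpha\nabla^2\mathcal L(w_t))\,\mathbb E_t\nabla\mathcal L(U_{q_t}).$$

The true gradient is $(I-\alpha\nabla^2\mathcal L(w_t))\nabla\mathcal L(v(w_t))$. The bias bound follows from Lemma 4(d).

For the second moment, note that $\|\nabla\mathcal L(v(w_t))\|\le G+\alpha LG\le2G$. Therefore

$$\mathbb E_t\|\widehat\nabla_{\mathcal S_3}\mathcal L(U_0)\|^2\le\frac{\sigma_G^2}K+8G^2+\frac{2L^2\alpha^2\sigma_G^2}K\le8\Big(G^2+\frac{\sigma_G^2}K\Big).$$

The vectors $A_j$ and $A_{j-1}'$ are independent unbiased estimates of the same point $v(a_j)$. Hence $\mathbb E_t\|U_j-U_{j-1}\|^2\le3\cdot2^{-j}\alpha^2\sigma_G^2/K$. By Lemma 4(b), the fraction in (2) has second moment at most

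$$\sum_{j=1}^J\frac1{p_j}\Big(L^2+\frac{\sigma_H^2}K\Big)\frac{3\cdot2^{-j}\alpha^2\sigma_G^2}K\le48J^2\kappa\frac{\sigma_G^2}K .$$

Lemma 4(c) and $\kappa\ge4$ yield

$$\mathbb E_t\|g_t\|^2\le2\kappa(8+48J^2\kappa)(G^2+\sigma_G^2/K)\le100J^2\Gamma^2. \qquad ∎$$

**Proof of Lemma 3.** Fix a task. Since $m_J>T$, we have $\bar q_t\le J-1$. At most $m_1$ visits have $\bar q_t=0$, and at most $m_j$ visits have $\bar q_t=j\ge1$. Thus

$$\sum_{t:\,i_t=i}2^{-\bar q_t}\le8J^2+4J^2(J-1)\le8J^3 .$$

Now fix $l\ge0$. At visit $k$, both $a_l$ and $a_{l+1}$ are meta-models from visits in $(k-2m_{l+1},k]$. These intervals are disjoint as $k$ runs through one residue class modulo $2m_{l+1}$. Each class therefore contributes at most $V$ to $\sum_k\|a_l-a_{l+1}\|^2$. It follows that

$$\sum_k2^{-l}\|a_l-a_{l+1}\|^2\le2^{-l}\cdot2m_{l+1}V=16J^2V .$$

Summing over $l<J$ bounds the left side of (5) by $16J^3\alpha^2(\sigma_G^2+\sigma_H^2V)/K$. This proves (5).

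Next consider shortages. A filled stock contains $4J-1\ge3J$ items, and level $j$ loses an item only when $R\ge j$. Condition on $\mathcal F_t$ at a round that starts a level-$j$ period. Among the $m_j$ levels drawn for this period, the number that are at least $j$ is binomial with mean at most $2m_jp_j=J/2$. By (7), the stock runs out with probability at most $2^{-3J}$.

A union bound over starting rounds and levels shows that some stock runs out with probability at most $TJ2^{-3J}\le1/T$. Hence the expected number of rounds with $q_t\ne\bar q_t$ is at most one.

Put $\gamma=(1+\nu)/2\le1$. Since $q_t\le\bar q_t$, the definition of $s_t$ gives

$$s_t(q_t)^\gamma\le s_t(\bar q_t)^\gamma+\sigma^{2\gamma}\,\mathbb I[q_t\ne\bar q_t].$$

By concavity and (5),

$$\sum_{t:\,i_t=i}s_t(\bar q_t)^\gamma\le T_i^{1-\gamma}\big(16J^3\sigma^2(1+V/D^2)\big)^\gamma\le16J^3\sigma^{2\gamma}T_i^{1-\gamma}(1+V/D^2).$$

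Sum over the visited tasks and apply Lemma 2 to get

$$\mathbb E\sum_t\|b_t\|\le2\rho\sigma^{1+\nu}\big(16J^3\bar N(1+\mathbb EV/D^2)+1\big).$$

This implies (6), because $\bar N\ge1$. ∎

**Proof of Theorem 1.** Let $\zeta_t=g_t-\mathbb E_tg_t$, so that $\nabla F_{i_t}(w_t)=g_t-\zeta_t-b_t$. The $\zeta_t$ are martingale differences. Thus $\mathbb E\sum_t\langle\zeta_t,w_t\rangle=0$, and Lemma 2 gives

$$\mathbb E\max_{w\in\mathcal W}\Big\langle\sum_t\zeta_t,w\Big\rangle\le D\Big(\sum_t\mathbb E\|\zeta_t\|^2\Big)^{1/2}\le10JD\Gamma\sqrt T .$$

By (6), the bias contributes at most $D\lambda+\lambda\mathbb EV/D$. Lemmas 1 and 2 then give

$$\mathbb E[\mathrm{Lin}]\le\frac{D^2}\eta+100\eta J^3\Gamma^2T+10JD\Gamma\sqrt T+D\lambda+\Big(\frac\lambda D-\frac1{8\eta J^3}\Big)\mathbb EV .$$

For the stated step size, $1/(8\eta J^3)\ge2\lambda/D$. The first two terms sum to at most $20J^{3/2}D\Gamma\sqrt T+16J^3D\lambda$. This proves the bound. Every step uses only that the run has at most $T$ rounds. ∎

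**Proof of Corollary 1.** Start with $\bar N=\lceil\sqrt T\rceil$ and the smallest permitted $\lambda$. End a phase after the first round in which the value of $N$, computed within that phase, exceeds $\bar N-1$. Then erase all state and double $\bar N$.

One round increases $N$ by at most one, so Theorem 1 applies to every phase. Since $\bar N\ge\sqrt T$, a phase costs $\widetilde O(\bar N)$. A completed phase has $\bar N<N+1$, where $N$ now refers to the whole sequence. The values of $\bar N$ therefore sum to $O(\sqrt T+N)$. Finally, $\mathrm{Lin}$ is at most the sum of its values on the phases. ∎

**Proof of Theorem 3.** Reserved items are never spent. The first paragraph of the proof of Lemma 2 therefore shows that, given $\mathcal F_t$, the model $u_t$ has mean $v_{i_t}(w_t)$ and variance at most $s_t(\bar q_t)$. Smoothness gives

$$\mathbb E_t\mathcal L_{i_t}(u_t)\le F_{i_t}(w_t)+\tfrac L2s_t(\bar q_t).$$

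By (5) and $n\le\bar N$, the extra terms sum to at most

$$8J^3L\sigma^2\bar N(1+V/D^2)\le D\lambda+\lambda V/D .$$

Now use $\mathrm{Reg}\le\mathrm{Lin}$ and Theorem 1. ∎

**Proof of Corollary 3.** Give a task a new index whenever it arrives without memory under the erasure rule. The relabeled sequence has the same losses and exactly $\mathrm{Miss}$ distinct tasks. Apply Corollary 1. ∎

## Appendix C. Lower Bounds

**Proof of Theorem 2.** We give one family of instances for each term, on the same set $\mathcal W$. The larger of the two bounds is at least half their sum.

*Step 1: the data.* Let $\mathbb F$ be a field of sufficiently large prime order, greater than $8KT$. Write $w=(\xi,y,\tau)\in\mathbb R^{\mathbb F}\times\mathbb R^{\mathbb F\times\mathbb F}\times\mathbb R$, and take

$$\mathcal W=\{(\xi,0,0):\|\xi\|\le1\}.$$

Draw a secret $s$ uniformly from $\mathbb F$. A visited task $i$ supplies $k_i=4KT_i$ data points in total. Let $\mathcal P_i$ be the set of polynomials over $\mathbb F$ of degree at most $k_i$. Independently for each task, draw $P_i$ uniformly from $\mathcal P_i$ subject to $P_i(0)=s$.

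A data point of task $i$ is $z=(\theta,P_i(\theta))$, with $\theta$ uniform on $\{1,\dots,2k_i\}$. By interpolation, the values of $P_i$ at up to $k_i$ distinct nonzero points are independent and uniform, whatever $s$ is. Hence the entire data set received by the learner is independent of $s$.

For $P\in\mathcal P_i$, let $\mu_{i,P}\in\mathbb R^{\mathbb F\times\mathbb F}$ have entries $1/(2k_i)$ at the positions $(\theta,P(\theta))$, $1\le\theta\le2k_i$, and zero elsewhere. Two distinct polynomials in $\mathcal P_i$ disagree at $k_i$ or more of these values of $\theta$. Therefore

$$\|\mu_{i,P}-\mu_{i,P'}\|\ge(2k_i)^{-1/2}>2r_i,\qquad\text{where } r_i=\frac1{3\sqrt{k_i}}. \tag{9}$$

*Step 2: the losses.* Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$. Put $\phi(a)=a\chi(a)$ and $\omega(\xi,\tau)=\chi(\|\xi\|^2)\chi(4\tau-4)$. Define

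$$\Psi_i(\xi,y)=r_i^{2+\nu}\sum_{P\in\mathcal P_i}\chi\Big(\frac{2\|y-\mu_{i,P}\|^2}{r_i^2}\Big)\,\phi\Big(\frac{\xi_{P(0)}}{r_i}\Big),$$

$$\Phi_i(\xi)=r_i^{1+\nu}\phi(\xi_s)-r_i^{2+\nu}\phi(\xi_s/r_i),$$

$$\ell_i(w;z)=-\tau-y_z-c_0\,\omega(\xi,\tau)\big(\Psi_i(\xi,y)+\Phi_i(\xi)\big).$$

The function $\Psi_i$ depends on neither $s$ nor $P_i$. The function $\Phi_i$ vanishes when $|\xi_s|\le r_i$.

By (9), the summands of $\Psi_i$ have disjoint supports. The radial cutoffs have derivatives bounded independently of the dimension, after rescaling. The product rule therefore gives an absolute constant $C$ such that the $j$-th derivative of $\omega(\Psi_i+\Phi_i)$ has norm at most $Cr_i^{2+\nu-j}$, for $j=1,2,3$.

In particular, its Hessians at two points a distance $\delta$ apart differ by at most

$$\min\{2Cr_i^\nu,\ Cr_i^{\nu-1}\delta\}\le2C\delta^\nu .$$

With $c_0=1/(2C)$, Assumption 1 holds for $\alpha=L=\rho=1$. Only the linear term $-y_z$ depends on the data, so Assumption 2 holds with $\sigma_G=1$ and $\sigma_H=0$.

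The factor $\omega$ vanishes near $\mathcal W$. Thus $\nabla\mathcal L_i=(0,-\mu_{i,P_i},-1)$ on $\mathcal W$, and Assumption 3 holds with $G=2$. The adapted point is $(\xi,\mu_{i,P_i},1)$. There, only the summand $P=P_i$ of $\Psi_i$ remains, and it cancels the second term of $\Phi_i$. Hence

$$F_i(\xi,0,0)=-1-\|\mu_{i,P_i}\|^2-c_0r_i^{1+\nu}\xi_s\qquad\text{on }\mathcal W. \tag{10}$$

This function is affine, so $\mathrm{Reg}=\mathrm{Lin}$.

*Step 3: the secret stays hidden.* Consider a second run with the same data and the same internal randomness, but with every $\Phi_i$ deleted. By Step 1, all queries and iterates of this run are independent of $s$.

The two runs coincide until a query has $\|\xi\|^2<2$ and $|\xi_s|\ge r$, where $r=\min_ir_i$. A vector with $\|\xi\|^2<2$ has at most $2/r^2$ coordinates of magnitude at least $r$. The runs therefore differ with probability at most $2Q/(r^2|\mathbb F|)$.

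In the second run, the $s$-th coordinate of each announced $\xi$ has expected magnitude at most $|\mathbb F|^{-1/2}$. So in the actual run, if $\mathbb F$ is large enough,

$$\mathbb E[(\xi_t)_s]\le|\mathbb F|^{-1/2}+\frac{2Q}{r^2|\mathbb F|}\le\frac14 .$$

The best comparator has $\xi_s=1$. By (10),

$$\mathbb E[\mathrm{Reg}]\ge\frac{3c_0}4\sum_{i:\,T_i>0}T_i\,(36KT_i)^{-(1+\nu)/2}\ge\frac{c_0}{48}K^{-(1+\nu)/2}N .$$

This is an average over $s$ and the $P_i$, so it holds for some fixed choice of them.

*Step 4: the term $\sqrt{T/K}$.* Give every task the loss $\ell(w;z)=z\xi_1$, where $z\in\{-1,1\}$ has mean $\pm\delta$ and $\delta=1/(8\sqrt{KT})$. The sign is unknown and common to all tasks. The assumptions hold, and $F_i(w)=\pm\delta\xi_1-\delta^2$.

The two laws of one data point have Kullback–Leibler divergence $\delta\log\frac{1+\delta}{1-\delta}\le3\delta^2$. By Pinsker's inequality, the two laws of all $4KT$ data points are within total variation $\sqrt{6KT\delta^2}<1/3$. The expectations of $(\xi_t)_1$ under the two signs thus differ by at most $2/3$. Averaged over the sign, each round has expected regret at least $2\delta/3$. One of the signs therefore gives $\mathbb E[\mathrm{Reg}]\ge\sqrt{T/K}/12$. ∎

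**Proof of Corollary 2.** Let $w^*$ minimize $F$ on $\mathcal W$. Since $i_t$ is independent of $w_t$, convexity gives

$$T\,\mathbb E[F(\bar w)-F(w^*)]\le\mathbb E\sum_t\langle\nabla F(w_t),w_t-w^*\rangle\le\mathbb E[\mathrm{Lin}].$$

Condition on the task sequence and apply Corollary 1. This proves the upper bound.

For the lower bound, Step 4 shows that any output in $\mathcal W$ has expected error $\Omega((KT)^{-1/2})$ on some instance. Hence $T=\Omega(\epsilon^{-2})$.

Next put $\bar T=\lceil6T/n_0+\log_2(4n_0)\rceil$. Repeat Steps 1–3 with $\nu=1$, with $k_i=4K\bar T$ for every task, and with a sufficiently large field. By (7), with probability at least $3/4$ no task is visited more than $\bar T$ times. Given any such sequence, Step 3 shows that the output has $\mathbb E\xi_s\le1/4$. Thus $\mathbb E\xi_s\le1/2$ unconditionally.

By (10), the expected error is at least $c_0/(72K\bar T)$. Accuracy $\epsilon$ therefore requires $\bar T\ge c_0/(72K\epsilon)$. When $\epsilon\le c'/\log(4n_0)$ with $c'$ small enough, this forces $T=\Omega(n_0/\epsilon)$. ∎
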